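# The Depth Cost of One-Bit Marks in Temporal Revision Graph Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent temporal revision graph networks (RTRGN) go beyond Temporal-1WL by telling each recursive call, with one bit, whether a neighbor already lies on the computation path. We ask how much is lost by using only one bit. Writing the current layer number in place of the bit leaves the recursion tree unchanged. With injective functions, it is at least as expressive as any other scheme for writing marks along the path. We construct temporal graphs that $K$ such layers distinguish, but on which RTRGN needs $\Theta(K^{3/2})$ layers when all neighbors are read. When both models read only the $d\ge10$ most recent events, we construct graphs with $O(K)$ nodes on which RTRGN needs $\Theta(K^2)$ layers. Without sampling, $\Theta(\log K)$ bits per mark are necessary and sufficient to avoid a superlinear loss in depth. The lower bounds hold for all learnable functions and widths, with hidden states included. The instances use simultaneous events, and the unsampled ones have size superpolynomial in $K$.

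## 1 Introduction

Message passing on temporal graphs is bounded by the Temporal-1WL test [2]. Chen et al. [1] overcome this bound with *heterogeneous revision*. Their network, RTRGN, computes an embedding by recursing into neighbors, and each call is told which neighbors already occur on its computation path. They prove that this indicator strictly increases expressiveness. They also bound the cost of one embedding by $O(d^k)$ calls, for $k$ layers and $d$ sampled neighbors.

Depth appears in the exponent of this cost, so it matters how much expressiveness each layer buys. The indicator reports that a node was visited, but not when. This loss need not be permanent. The recursion can walk back through the marked nodes, or mark further nodes to tell them apart. A lower bound must rule out all such repairs, as well as help from the hidden states.

We show that the repairs can be expensive. Our benchmark, the *layer stamp*, writes the current layer number on a visited node where RTRGN writes 1. We then build graphs on which naming nodes is cheap with stamps and slow with any small set of marks.

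The contributions are the following.

- **An optimal mark.** With injective functions, layer stamps dominate every marking scheme at the same depth. They make exactly the same recursive calls as RTRGN.
- **A polynomial gap without sampling.** On some pairs that $K$ stamped layers distinguish, RTRGN needs $\Theta(K^{3/2})$ layers.
- **The number of bits needed.** On the same pairs, marks with $q$ values need $\Theta(K\max\{1,\log_qK\})$ layers, even if they can be erased and rewritten.
- **A quadratic gap with sampling.** With most-recent sampling and $d\ge10$, RTRGN needs $\Theta(K^2)$ layers on pairs with $O(K)$ nodes that $K$ stamped layers distinguish. The default in the experiments of [1] is $d=10$.

These depths are exact up to constants for our instances. We do not claim that the instances are the worst possible.

## 2 Preliminaries

### 2.1 Temporal Graph Modeling

A temporal graph has a finite node set $V$, node features $x_u$, and a finite multiset of undirected events $e=(u,v,t)$ with $u\ne v$. Events may be simultaneous, as in the expressiveness examples of [1].

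Models are evaluated on a finite time grid that contains all timestamps and a later time $t^*$. We write $t^-$ for the grid time before $t$. The encoding $\Phi(e)$ determines the timestamp of $e$. It may also depend on the current time, and on how many events each endpoint has had up to any given time.

The multiset $N_u(t)$ consists of the events of $u$ strictly before $t$. Under *$d$-sampling*, only the $d$ latest are kept. In our sampled instances, ties at the cutoff occur only among identical copies of one event, so tie-breaking is irrelevant.

### 2.2 Recurrent Temporal Revision

We state the model of [1] with a general marking $\mu:V\to\mathbb N$. A *marking scheme* specifies a finite nonempty set $A_k\subset\mathbb N$ of values that layer $k$ may write. The revision is $\mathbf r^0=\mathbf 0$ and

$$
\mathbf r_u^k(t,\mu)=\mathsf{TR}^k\Big(\Big\{\!\!\Big\{\big((\mathbf r_v^{k-1}(t,\mu[u\mapsto a]))_{a\in A_k},\ \Delta\mathbf h_v^{k-1}(t),\ \mathbf h_v^{k-1}(t),\ \Phi(e),\ \mu(v)\big):\ e=(u,v,t')\in N_u(t)\Big\}\!\!\Big\}\Big),\tag{1}
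$$

where $\Delta\mathbf h(t)=\mathbf h(t)-\mathbf h(t^-)$. The hidden states are

$$
\mathbf h_u^k(t)=\mathsf{UPDATE}^k\big(\mathbf h_u^k(t^-),\ \mathbf h_u^{k-1}(t),\ \mathbf r_u^k(t,0),\ \{\!\!\{(\mathbf h_v^{k-1}(t),\Phi(e)):e=(u,v,t)\}\!\!\}\big),\tag{2}
$$

$$
\mathbf h_u^0(t)=\mathsf{UPDATE}^0\big(x_u,\ \mathbf h_u^0(t^-),\ \{\!\!\{(\mathbf h_v^{0}(t^-),\Phi(e)):e=(u,v,t)\}\!\!\}\big).\tag{3}
$$

Here $0$ is the blank marking, and initial states depend only on $x_u$. The message function of [1] is absorbed into $\mathsf{UPDATE}$. Equation (3) is the base RNN assumed in the expressiveness analysis of [1].

A model is *injective* if all its functions are. As in [1], positive results concern injective models. Our lower bounds allow arbitrary functions.

### 2.3 Expressiveness of Temporal Graph Models

We use the notion of [1].

**Definition 1.** A $k$-layer model *fails to distinguish* $G$ and $H$ if some bijection between their nodes preserves $\mathbf h^k(t)$ at every time $t$. Otherwise it *distinguishes* them.

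In the same way, two candidate links are indistinguishable if their corresponding endpoints always have equal embeddings.

## 3 The Proposed Construction

### 3.1 Marked Revision

We compare three kinds of scheme.

- **The indicator** has $A_k=\{1\}$. Then $\mu(v)=\mathbb 1[v\in\mathcal S]$, where $\mathcal S$ is the set of nodes on the path. This is RTRGN.
- **Layer stamps** have $A_k=\{k\}$. A $K$-layer model uses $\lceil\log_2(K+1)\rceil$ bits per mark.
- **A $q$-valued scheme** has $A_k\subseteq\{0,\dots,q-1\}$. It may overwrite or erase marks, and it may try every value in parallel. The indicator is 2-valued.

### 3.2 Hard Instances

We start from the parity construction of Cai, Fürer and Immerman [6] over a cubic expander with $m$ vertices. Each of its binary variables is represented by the *sign of an ordering* of $p$ interchangeable nodes, called atoms. Distinct names on the atoms fix the variable. If two atoms have the same name, swapping them flips the variable and leaves the marks unchanged.

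The atoms are arranged so that stamps can name each in $O(1)$ steps. The nodes that hold the variables are far from one another, so marking them directly is slow.

Without sampling, every atom hangs from a common hub by a long path. The indicator can name atoms by marking different lengths of these paths, but $p$ such names cost $\Omega(p^2)$ steps. With sampling, later events make edges usable in only one direction, and even this option disappears. Appendix A gives both constructions.

### 3.3 Model Expressiveness

Table 1 collects the results. The proofs are in Appendix B.

*Table 1: Layers needed on the instances of Propositions 2 and 3.*

| Marks | No sampling | $d$-sampling |
|---|---|---|
| Layer stamps | at most $K$ | at most $K$ |
| Best $q$-valued scheme | $\Theta(K\max\{1,\log_qK\})$ | $\Theta(K^2)$, for fixed $q$ and large enough fixed $d$ |
| Indicator (RTRGN) | $\Theta(K^{3/2})$ | $\Theta(K^2)$, for fixed $d\ge10$ |

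We first record that stamps are the limit of what a change of marks can achieve.

**Proposition 1.** *Fix a marking scheme and a sampling setting. Two nodes with equal embeddings at time $t$ in an injective $K$-layer stamped model have equal embeddings at time $t$ in every $K$-layer model with that scheme.*

Stamps reveal which positions of the computation path coincide, and this determines all other marks. The next result shows how far RTRGN is from this limit.

**Proposition 2.** *For every sufficiently large $K$, there are temporal graphs $G,H$ with one binary node feature such that, without sampling:*

*(a) an injective $K$-layer stamped model distinguishes them;*

*(b) the least depth at which RTRGN distinguishes them is $\Theta(K^{3/2})$;*

*(c) for every $q\ge2$, the least depth at which some $q$-valued model distinguishes them is $\Theta(K\max\{1,\log_qK\})$.*

*The implied constants are absolute.*

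The proof shows that a short computation path fixes only a small fraction of the variables. The remaining ones suffice to move the difference between $G$ and $H$ out of sight of the next call. Comparing (b) with (c) for $q=2$ also identifies the source of the polynomial loss on these instances. A bit that may be set freely loses only a logarithm, whereas RTRGN must set the bit on every node it passes.

**Corollary 1.** *Without sampling, $\Theta(\log K)$ bits per mark are necessary and sufficient for $O(K)$ layers to distinguish every pair that $K$ stamped layers distinguish.*

Most-recent sampling widens the gap, even when marks can be rewritten.

**Proposition 3.** *Fix $q\ge2$ and $d\ge\max\{10,(q+1)!/2\}$. For every sufficiently large $K$, there are temporal graphs $G,H$ with one binary node feature and $O(K)$ nodes and events such that, under $d$-sampling:*

*(a) an injective $K$-layer stamped model distinguishes them;*

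*(b) every $q$-valued model that distinguishes them has $\Omega(K^2)$ layers;*

*(c) an injective RTRGN with $O(K^2)$ layers distinguishes them.*

*The implied constants depend on $q$ and $d$.*

For $q=2$ the condition is $d\ge10$. In particular, sampled RTRGN can need $\Omega(n^2)$ layers on $n$-node graphs that it eventually distinguishes.

Both separations also hold for link prediction. The proofs give the same bounds for separating a designated node $o_G$ of $G$ from its counterpart $o_H$. In the disjoint union, they therefore apply to the candidate links $(o_G,w)$ and $(o_H,w)$, for any third node $w$.

## 4 Related Works

The closest work is [1], which proves that the indicator improves on Temporal-1WL but does not compare it with other path marks. Its heterogeneity follows the root marking of identity-aware networks [3].

Layer stamps are not a new idea. They carry the information of anonymous walks [4], which were adapted to temporal graphs in [5]. In logic, the indicator corresponds to a memory that is a set, and stamps to a memory that is an indexed list. Areces et al. [7] place set-based memory logics between basic modal logic and hybrid logic. Soeteman and ten Cate [8] characterize networks with nested node individualization by graded hybrid logic. We are not aware of an earlier superlinear depth gap between the two kinds of memory for models that count neighbors in finite graphs.

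The parity gadgets and the technique of moving a twist through a large component come from [6]. Round lower bounds for Weisfeiler–Leman refinement, such as [9], limit the number of pebbles. Here any number of nodes may be marked, and the limit is on distinct names. Using the labels along an attached path as an identifier, as we do for the upper bound in Proposition 2(c), also appears in [10].

## 5 Conclusion

Replacing the indicator of heterogeneous revision by the layer number can save a polynomial factor in depth, and no marking scheme improves on that replacement. Without sampling, logarithmically many bits per mark are needed to match it up to a constant factor.

Two questions remain open. We have no general upper bound on the depth RTRGN needs to match $K$ stamped layers. We also do not decide whether unsampled RTRGN of unlimited depth distinguishes all non-isomorphic temporal graphs.

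## Appendix A: Construction Details

### A.1 The Base Graph

For every sufficiently large even $m$, there is a 2-connected cubic graph $B$ on $m$ vertices in which every set $U$ with $|U|\le m/2$ has at least $|U|/6$ edges leaving it. A random cubic graph has both properties with probability tending to one [11, 12]. We call the vertices of $B$ *sites* and its $3m/2$ edges *bonds*.

If $F$ is a set of fewer than $m/12$ bonds, then $B-F$ has a component $C(F)$ with more than $m/2$ sites. Otherwise, summing the boundaries of all components would give $2|F|\ge m/6$. If $F\subseteq F'$ are two such sets, then $C(F')\subseteq C(F)$.

### A.2 The Core

Fix $p\ge3$, and let $\operatorname{sgn}:\mathrm{Sym}(p)\to\mathbb Z_2$ be the parity of a permutation. The core has the following nodes.

- Each site $s$ has eight *parity nodes* $(s,x)$, where $x$ assigns a bit $x_f$ to each bond $f$ at $s$.
- Each bond $f$ has two *sign nodes* $(f,\beta)$, for $\beta\in\mathbb Z_2$.
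- Each bond $f$ has $p!$ *order nodes* $(f,\pi)$, for $\pi\in\mathrm{Sym}(p)$.
- Each bond $f$ has $p$ *atoms* $a_{f,1},\dots,a_{f,p}$.

Join $(s,x)$ to $(f,x_f)$ for each bond $f$ at $s$. Join $(f,\pi)$ to the sign node $(f,\operatorname{sgn}\pi)$. For each $j\le p$, join $(f,\pi)$ to $a_{f,\pi(j)}$ by an edge of *type* $j$.

Let $\Gamma=\prod_f\mathrm{Sym}(p)$, with one factor per bond. An element $\gamma$ acts by

$$
a_{f,i}\mapsto a_{f,\gamma_f(i)},\qquad \pi\mapsto\gamma_f\pi,\qquad \beta\mapsto\beta+\operatorname{sgn}\gamma_f,\qquad x_f\mapsto x_f+\operatorname{sgn}\gamma_f .
$$

This preserves edges and types. We say that $f$ *moves* a node if some element of the factor of $f$ does not fix it.

A *charge* is a vector $c\in\mathbb Z_2^{V(B)}$. It gives $(s,x)$ the feature $c_s+\sum_{f\ni s}x_f$. All other nodes have feature 0 unless stated otherwise.

### A.3 The Hub Layout

Put $p=2m+2$ and $\ell=m^2$. For each incident pair $s,f$ and each $\beta$, delete the four edges from $(f,\beta)$ to parity nodes of $s$. Insert a path of $\ell$ new nodes, with one end adjacent to $(f,\beta)$ and the other adjacent to those four parity nodes.

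Add a hub $o$, and connect it to each atom through a path of $\ell$ new nodes, called the atom's *wire*. Nodes of a wire are numbered from the hub. Both kinds of path are called *corridors* of their bond.

The action of $\Gamma$ extends to this graph. Give each orbit of edges its own timestamp, and put one event on each edge.

### A.4 The Spine Layout

Put $p=q+1$. Add a path, the *spine*, consisting in order of one node $y_f$ per bond, $m$ middle nodes, and one node $z_s$ per site. Let $o$ be its first node. Join $y_f$ to the atoms of $f$, and join $z_s$ to the parity nodes of $s$.

Give each core node $u$ a private path $u,u^1,u^2$. The two new nodes have the feature of $u$. The action of $\Gamma$ extends to them and fixes the spine.

The spine edges and the edges from $y_f$ to atoms are *two-way*. The core edges and the edges from $z_s$ to parity nodes are *one-way*, oriented as

$$
z_s\to\text{parity}\to\text{sign}\to\text{order}\to\text{atom}.
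$$

Events are undirected, and the schedule will enforce these directions. Process the orbits of one-way edges one at a time, from left to right in this display. Each orbit uses three new timestamps, in this order:

1. one event on each edge of the orbit;
2. a batch of $d$ copies of the event $uu^1$, for each head $u$ of these edges;
3. a batch of $d$ copies of the event $u^1u^2$, for each such $u$.

Finally, give each orbit of two-way edges its own later timestamp, with one event per edge.

### A.5 Common Properties

In either layout, let $G_c$ be the temporal graph with charge $c$. These graphs differ only in their features. Define $(\partial\gamma)_s=\sum_{f\ni s}\operatorname{sgn}\gamma_f$. This vector has even weight, and $\gamma$ is an isomorphism from $G_c$ to $G_{c+\partial\gamma}$. Our pair is

$$
G=G_0,\qquad H=G_{c^*},
$$

where $c^*$ is nonzero at exactly one site.

Call the parity nodes of $s$, together with their private nodes if present, the nodes *attached to* $s$. Both layouts have the following properties.

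**(P1)** The events of one timestamp lie on one orbit of edges, which joins two different orbits of nodes.

**(P2)** A node attached to $s$ is moved by every transposition in the factors of the three bonds at $s$, and by no other factor. Every other node has feature 0 and is moved by at most one bond.

**(P3)** Adjacent attached nodes have equal features. For any other node and any timestamp, its attached neighbors at that timestamp have features 0 and 1 equally often. Indeed, they range over all eight $x$, or over the four with one coordinate fixed.

**(P4)** No other node has the same set of event timestamps as $o$.

## Appendix B: Theoretical Results on Expressiveness

The *lookup digraph* $D_t$ has an arc $u\to v$ for each event $(u,v,t')\in N_u(t)$. The recursion (1) follows walks $u_0,\dots,u_j$ in $D_t$. It starts from the blank marking and writes an allowed value on each node as it leaves. We call the resulting pair $(\mu,u_j)$ a *call of length $j$*. Its *successors* are the calls obtained by one more write and one more step.

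### B.1 Proof of Proposition 1

Use hats for the stamped model. We prove by induction on $k$ that equal values of $\hat{\mathbf h}^k(t)$ imply equal values of $\mathbf h^k(t)$. For $k=0$, this follows from (3) by injectivity and induction on time.

Let $k\ge1$. Two walks have the same *pattern* if the same pairs of positions hold equal nodes. We claim the following for $0\le i\le k$. If two walks of length $k-i$ have the same pattern and their stamped calls have equal $\hat{\mathbf r}^i$, then their calls have equal $\mathbf r^i$ under every common sequence of writes.

The case $i=0$ is trivial. For $i\ge1$, injectivity pairs the events at the two endpoints so that all entries of (1) agree in the stamped model. The stamp of a neighbor gives its last position on the walk, or shows that it is unvisited. Hence paired extensions again have the same pattern.

They therefore read the same mark in the other model, and have equal $\mathbf r^{i-1}$ by induction on $i$. Paired neighbors have equal $\hat{\mathbf h}^{i-1}$ at $t$ and $t^-$, so they have equal $\mathbf h^{i-1}$ and $\Delta\mathbf h^{i-1}$ by induction on $k$. This proves the claim.

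Taking $i=k$, and applying (2) with induction on time, completes the proof. ∎

### B.2 A Criterion for Indistinguishability

A bond $f$ is *free* at a call $(\mu,u)$ if some transposition in its factor fixes $u$ and preserves $\mu$. Otherwise it is *pinned*.

**Lemma 1.** *Suppose that, for every time $t$ and every call of length less than $L$, fewer than $m/12$ bonds are pinned at the call or at any of its successors, counted together. Then no model with the given scheme and at most $L$ layers distinguishes $G$ from $H$.*

*Proof.* The *class* of a node in $G_c$ consists of its $\Gamma$-orbit and its feature. Class sizes do not depend on $c$. So it suffices to show, for $k\le L$, that $\mathbf h_u^k(t)$ depends only on the class of $u$, across all charges.

To compare two nodes of the same class, first apply an element of $\Gamma$. We may then assume that they are the same node $u$, with the same feature, in $G_c$ and $G_{c'}$. By (P1) and (P3), the events of $u$ at each timestamp give the same multiset of neighbor classes and encodings in both graphs. Induction on time in (3) settles $k=0$.

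Now let $1\le k\le L$, assume the statement for smaller layers, and fix $t$.

*Claim.* Let $(\mu,w)$ be a call of length $k-i$, and let $F$ be its set of pinned bonds. If two charges $b,b'$ agree outside $C(F)$, then $\mathbf r_w^i(t,\mu)$ is the same in $G_b$ and $G_{b'}$.

We use induction on $i$. The case $i=0$ is trivial. For $i\ge1$, let $F^+$ contain the bonds pinned at the call or at any successor. Choose a site $s\in C(F^+)\subseteq C(F)$.

The component $C(F)$ is connected by free bonds. Their endpoint vectors span all even-weight vectors supported on $C(F)$. So there is a product $\gamma$ of transpositions, each fixing $w$ and preserving $\mu$, such that $b''=b'+\partial\gamma$ agrees with $b$ outside $s$. The isomorphism $\gamma$ shows that $\mathbf r_w^i(t,\mu)$ is the same in $G_{b'}$ and $G_{b''}$.

Compare (1) in $G_b$ and $G_{b''}$, one event at a time. The encodings and marks are identical. Every successor has a pinned set $F'\subseteq F^+$, so $s\in C(F')$. Its value $\mathbf r^{i-1}$ therefore agrees by induction.

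No out-neighbor $v$ of $w$ is attached to $s$. Otherwise (P2) would put all three bonds at $s$ in $F^+$, contradicting $s\in C(F^+)$. Thus $v$ has the same class in both graphs, and its values $\mathbf h^{i-1}$ and $\Delta\mathbf h^{i-1}$ agree. This proves the claim.

Apply the claim to the initial call $(0,u)$. If $u$ is attached to $s$, exactly the three bonds at $s$ are pinned. Since $B$ is 2-connected, $C(F)$ consists of all other sites. Also $c_s=c'_s$, because the feature of $u$ agrees. If $u$ is not attached, at most one bond is pinned and $C(F)$ contains every site.

In both cases $\mathbf r_u^k(t,0)$ agrees. Induction on time in (2) finishes the proof. ∎

### B.3 Two Distinguishing Tests

**Lemma 2.** *Suppose an injective $k$-layer model fails to distinguish $G$ and $H$. Then any walk of length at most $k$ from $o$ in $D_{t^*}$, chosen step by step in $G$ with allowed writes, can be answered step by step from $o$ in $H$. The answer makes the same writes, uses the same timestamps, and reaches nodes with the same orbits, features and marks.*

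*Proof.* The state $\mathbf h_u^k(t^*)$ determines $\mathbf h_u^0(t^*)$, and hence the feature and timestamps of $u$. By (P4), the bijection of Definition 1 maps $o$ to $o$. So the revisions $\mathbf r_o^k(t^*,0)$ agree.

Whenever two revisions agree, injectivity in (1) matches each event with one that has identical entries. These include the next revision for each allowed write, so the argument can be repeated. The orbits agree by (P1). ∎

Timestamps force parts of the answer. From $(s,x)$, the route along bond $f$ leads to $(f,x_f)$. From $(f,\pi)$, the edge of type $j$ leads to $a_{f,\pi(j)}$. In the hub layout, the route from an atom toward the hub follows its own wire. We use two ways of reaching a contradiction.

**The naming test.** The *name* of an atom is the sequence of marks on its wire in the hub layout, and its own mark in the spine layout. Suppose the walk has given distinct names to the atoms of each bond. Suppose also that some $\gamma\in\Gamma$ takes each atom in $G$ to the atom with the same name in $H$.

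Since $\partial\gamma$ has even weight, there is a site $s$ with $(\partial\gamma)_s\ne c^*_s$. Walk to a parity node $(s,x)$, keeping the two assumptions above. The answer $(s,x')$ has the same feature, so

$$
\sum_{f\ni s}(x'_f+x_f)=c^*_s\ne\sum_{f\ni s}\operatorname{sgn}\gamma_f .
$$

Choose $f$ with $x'_f\ne x_f+\operatorname{sgn}\gamma_f$. Walk to its sign node and then to an order node $(f,\pi)$. The answer $(f,\pi')$ has $\operatorname{sgn}\pi'\ne\operatorname{sgn}(\gamma_f\pi)$. Hence $\pi'(j)\ne\gamma_f\pi(j)$ for some $j$.

Follow the edge of type $j$. In the hub layout, continue up the wire. The two walks read different names, which is a contradiction.

**The sign test.** Use the indicator. For each bond $f$, visit $(f,0)$ once, and visit no other sign node. The answer marks exactly one sign node $(f,\beta_f)$ per bond. By parity, some site $s$ has $\sum_{f\ni s}\beta_f\ne c^*_s$.

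Walk to $(s,0)$ without entering an unmarked sign node. The answer then enters none either. It reaches some $(s,x')$ of feature 0, so $\sum_{f\ni s}x'_f=c^*_s$. Thus $x'_f\ne\beta_f$ for some $f$.

Walk to the sign node of $f$. It is marked in $G$ and unmarked in $H$, which is a contradiction.

### B.4 Proof of Proposition 2 and Corollary 1

Use the hub layout, with $m$ the largest even integer such that $11m^2\le K$. Then $m=\Theta(\sqrt K)$.

**Upper bounds.** Starting from the hub, the naming test takes $4\ell+7$ steps.

With stamps, first step from the hub to the first node of each wire and back. Each such node is blank when entered, so the answer also uses every wire exactly once. This defines $\gamma$ and gives distinct names. When the test later descends a wire, the answer must descend the wire with the same stamp. Both are restamped alike, so the assumptions of the test persist. The total length is

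$$
3mp+4\ell+7=10m^2+6m+7\le K .
$$

This proves (a).

With $A_k=\{0,\dots,q-1\}$, let $\lambda=\lceil\log_q(p+1)\rceil$. For each wire, walk $\lambda$ steps down, writing zeros, and return while writing a nonzero word of length $\lambda$. Use distinct words within each bond. The answer reads only zeros on the way down, so it too enters an unused wire each time. During the test, write back whatever mark was read. The total length is $3mp\lambda+4\ell+7=O(K\max\{1,\log_qK\})$.

With the indicator, a trip from the hub to $(f,0)$ and back takes $2\ell+6$ steps. The sign test therefore takes $O(m\ell)=O(K^{3/2})$ steps.

**Lower bounds.** For the indicator, put $\theta=m^2$. For a $q$-valued scheme, put $\sigma=\lfloor\log_q(m/2)\rfloor$ and $\theta=m(\sigma+1)$. In both cases $\theta\le\ell$. We verify the hypothesis of Lemma 1 for $L=\lfloor m\theta/50\rfloor$.

The *room* of a site consists of its parity nodes. The room of a bond consists of its sign nodes, order nodes and atoms. Distinct rooms are at distance greater than $\ell$. A bond moves only nodes in its corridors, its own room, and the rooms of its two sites.

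Consider a call with walk $u_0,\dots,u_j$, where $j<L$, and let $W$ be the set of nodes on the walk. Call a bond $f$ *exposed* if one of the following holds:

1. its room, or the room of one of its sites, meets $W$ or contains a neighbor of $u_j$;
2. $u_0$ or $u_j$ lies in one of its corridors;
3. its wires contain at least $\theta$ nodes of $W$.

The walk meets at most $1+L/\ell$ rooms, and the neighbors of $u_j$ meet at most one more. Each room exposes at most three bonds. For large $m$, the number of exposed bonds is therefore at most

$$
3(2+L/\ell)+2+L/\theta\ \le\ 8+4L/\theta\ \le\ 8+0.08m\ <\ m/12 .
$$

It remains to show that an unexposed bond $f$ is free at the call and at every successor. By conditions 1 and 2, the walk can reach nodes moved by $f$ only by entering its wires from the hub. So $W$ meets these nodes in initial segments of the wires, of total length less than $\theta$. At the call and at each successor, all nonzero marks lie in $W$.

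We show that three wires of $f$ carry identical marks.

- *Indicator.* The marks on a wire are determined by the length of its segment. If no three of the $2m+2$ lengths were equal, their sum would be at least $2(0+1+\dots+m)>\theta$.
- *$q$-valued scheme.* Wires with segments of length at most $\sigma$ carry at most $q^\sigma$ different markings. If no three were identical, there would be at most $2q^\sigma\le m$ such wires. The other wires would contain at least $(m+2)(\sigma+1)>\theta$ nodes of $W$.

The current node of the call or successor is either not moved by $f$, or is the first node of one wire. So two of the three identical wires avoid it. Their transposition fixes the current node and preserves the marking. Hence $f$ is free.

Lemma 1 now applies. For the indicator, $L=\Omega(m^3)=\Omega(K^{3/2})$. For $q$-valued schemes, $\sigma+1\ge\max\{1,\log_q(m/2)\}$, so $L=\Omega(K\max\{1,\log_qK\})$. This proves (b) and (c). ∎

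**Corollary 1.** By (a) and (c), depth $O(K)$ requires $\log_qK=O(1)$, that is, $\log q=\Omega(\log K)$. Stamps themselves use $K+1$ values. ∎

### B.5 Proof of Proposition 3

Use the spine layout, with $m$ the largest even integer such that $(3p+4)m\le K$. For fixed $q$ and $d$, the layout has $O(m)$ nodes and events.

**The lookup digraphs.** A spine node has at most $\max\{10,p+2\}\le d$ events, so it keeps all of them.

A core node receives at most $\max\{4,(p-1)!\}\le d$ events from each incoming orbit, followed by a batch. After its last batch it has at most $\max\{p,p!/2\}\le d$ further events. So its sample always consists of all events since its latest batch (or since the start), filled up with copies from that batch if there is one. The sample of a private node is its latest batch.

This gives the following description.

- Backward arcs along one-way edges exist for at most one orbit at a time. They disappear after that orbit's second timestamp.
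- Once all one-way orbits have been processed, each one-way edge gives exactly its forward arc. Private paths are then dead ends $u\to u^1\leftrightarrow u^2$.
- Each two-way event, once it has occurred, gives both arcs.

**Upper bounds.** With stamps, walk along the spine from $o$. At each $y_f$, step to every atom and back. Each atom is blank when entered, so this defines $\gamma$ and gives distinct names. The naming test then continues to $z_s$ and takes four more steps. The total length is at most

$$
(2p+1)\tfrac{3m}{2}+2m+4\le(3p+4)m\le K .
$$

This proves (a).

With the indicator, mark $(f,0)$ by walking to $z_s$ for a site $s$ of $f$. Then pass through $(s,0)$, $(f,0)$, an order node and an atom, and return to the spine at $y_f$. This takes $O(m)$ steps per bond. The sign test takes $O(m^2)$ steps in total, proving (c).

**Lower bound.** Put $L=\lfloor m^2/50\rfloor$. Consider a call with walk $u_0,\dots,u_j$ in $D_t$, where $j<L$. Call a bond *exposed* if it moves $u_j$, an out-neighbor of $u_j$, or a node of the walk that is not an atom.

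Let $f$ be unexposed. At the call and at every successor, the only marked nodes that $f$ moves are its atoms. There are $q+1$ atoms and only $q$ possible marks, so two atoms have the same mark. Their transposition preserves the marking and fixes the current node. Thus $f$ is free.

We count the exposed bonds in two cases.

*Case 1: no two-way event precedes $t$.* Group $z_s$ with the nodes attached to $s$. Group the sign nodes, order nodes and atoms of each bond with their private nodes. The remaining spine nodes are isolated.

Arcs between groups lead from a site to one of its bonds, except for at most one orbit of backward arcs, which leads to a single site. So all nodes reachable from $u_0$ are moved only by bonds at two sites. At most six bonds are exposed.

*Case 2: some two-way event precedes $t$.* All one-way orbits have then been processed. Call a *descent* a maximal part of the walk within parity, sign and order nodes and their private paths. A descent exposes at most three bonds.

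To begin another descent, the walk must reach an atom, return to the spine at some $y_f$, and cross all $m$ middle nodes. So there are at most $1+L/m$ descents. The walk may also end in the private path of an atom, exposing one more bond. Finally, $u_j$ and its out-neighbors are moved by at most three bonds in total. For large $m$, the number of exposed bonds is at most

$$
3(1+L/m)+1+3\ \le\ 7+0.06m\ <\ m/12 .
$$

By Lemma 1, no $q$-valued model with at most $L=\Omega(K^2)$ layers distinguishes $G$ from $H$. This proves (b). ∎
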